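# LOCALIZATION OF THE EIGENVECTORS OF THIN PLATE SPLINE MATRICES WHEN THE DESIGN IS RANDOM

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the eigenvectors $f_1,f_2,\dots$ of the matrix that defines the thin plate smoothing spline of integer order $m>d/2$, listed by decreasing positive eigenvalue. The design points $t_1,\dots,t_n$ are independent and uniform on a bounded open set $\Omega\subset R^d$. These vectors are commonly pictured as sampled eigenfunctions of $\Delta^m$. We prove that a positive fraction of them are instead localized in the sense of Anderson. The following statements hold with probability tending to one.

Let $d$ be arbitrary. For some $c_*>0$, every $f_\nu$ with $\nu\ge(1-c_*)n$ decays exponentially, on the scale $n^{-1/d}(\log n)^6$, away from one point and the boundary of $\Omega$. All but $o(n)$ of these vectors have almost all their mass on $O((\log n)^{6d})$ design points. Apart from a bounded number of eigenvectors, the same is true for Matérn matrices of order $m$, and for the matrices $(-|t_i-t_j|)$ and $(e^{-|t_i-t_j|})$ in odd dimensions.

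Let $d=1$ and $\Omega=(0,1)$. Then, up to logarithmic factors, the spline eigenvector $f_\nu$ approximates the $\nu$th eigenfunction for $\nu$ below $\sqrt n$, and is carried by $n^2/\nu^2$ design points for $\nu$ above $\sqrt n$.

## 1. Introduction

Suppose that we observe
$$z_i=u(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $t_i$ are independent and uniform on a nonempty bounded open set $\Omega\subset R^d$. For an integer $m>d/2$, the thin plate smoothing spline minimizes
$$\frac1n\sum_{i=1}^n(u(t_i)-z_i)^2+\lambda\int_{R^d}|D^mu|^2,$$
where $D^mu$ is the array of all derivatives of order $m$.

Let $E_m$ be the fundamental solution of $(-\Delta)^m$. It is a multiple of $|t|^{2m-d}$ for odd $d$, and of $|t|^{2m-d}\log|t|$ for even $d$. Let $K=(E_m(t_i-t_j))$. Let $P$ project $R^n$ orthogonally onto the vectors that annihilate all polynomials of degree less than $m$, and put $M=\binom{m+d-1}{d}$. Almost surely $PKP$ has $n-M$ positive eigenvalues $b_1\ge\dots\ge b_{n-M}$, with orthonormal eigenvectors $f_\nu$ (see Duchon (1977)). The fitted values are
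$$A(\lambda)z=(I-P)z+\sum_{\nu=1}^{n-M}\frac{b_\nu}{b_\nu+n\lambda}(f_\nu'z)f_\nu .$$

Wahba (1979) based her convergence rates on the conjecture that $b_\nu$ behaves like $n\nu^{-2m/d}$. Her argument treats the Mercer expansion of the kernel, evaluated on the design, as the spectral decomposition of the matrix, for all $\nu$ up to $n$. In effect it takes
$$f_\nu(i)\approx n^{-1/2}\phi_\nu(t_i),\tag{1.1}$$
where $\phi_\nu$ is an eigenfunction of the continuous problem. Utreras (1988) confirmed the order of the eigenvalues for quasi-uniform designs. We ask how far (1.1) itself is true.

The approximation (1.1) is the reason for reading $f_\nu'z$ as a Fourier coefficient. The eigenvectors of $K$ and of $PKP$ are also the bases of low rank spline smoothers, see Wood (2003) and Bach (2026). For $d=1$, Demmler and Reinsch (1975) showed that the $f_\nu$ change sign as trigonometric functions do. Perturbation theory justifies approximations like (1.1) for fixed $\nu$ (Koltchinskii (1998)) and, under eigenvalue spacing conditions, up to about $\nu=\sqrt n$ (Jirak and Wahl (2023)). It does not describe the remaining eigenvectors, which are nearly all of them.

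In physics such matrices are called Euclidean random matrices (Mézard, Parisi and Zee (1999)). Bogomolny, Bohigas and Schmit (2003) found, by computation and heuristic argument, that distance matrices have strongly localized eigenvectors. The case $m=d=1$ is a disordered harmonic chain, for which the threshold $\sqrt n$ is known; see Matsuda and Ishii (1970) and Bernardin, Huveneers and Olla (2019). Germinet, Hislop and Klein (2007) proved localization for Schrödinger operators with Poisson potentials. We know of no such proof for the present matrices when $d\ge2$, and no determination of the threshold when $d=1$ and $m\ge2$. The entries of $K$ grow with distance, and there is no independent diagonal disorder over which to average.

Call a unit vector $f$ **localized at scale $r$** if, for some $x\in\Omega$,
$$|f(i)|\le n^{-D_i/r}\quad\text{whenever}\quad D_i:=\operatorname{dist}(t_i,\{x\}\cup\partial\Omega)\ge r.\tag{1.2}$$
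The entries covered by (1.2) contribute at most $1/n$ to $\sum f(i)^2$. We shall prove that, with probability tending to one,

i) in every dimension, there is $c_*(m,d)>0$ such that $f_\nu$ is localized at scale $n^{-1/d}(\log n)^6$ for $(1-c_*)n\le\nu\le n-M$;

ii) if $\Omega=(0,1)$, then (1.1) holds for $\nu\le\sqrt n(\log n)^{-5}$ and fails for every $\nu\ge\sqrt n(\log n)^5$. Every $f_\nu$ is localized at scale $(\log n)^8n/\nu^2$, and for $\nu\ge\sqrt n$ this scale is sharp up to logarithmic factors.

Statement i) also holds for $K$, and for the Matérn matrix $G$ formed from the fundamental solution of $(1-\Delta)^m$. For odd $d$ and $m=(d+1)/2$, these are positive multiples of $(-|t_i-t_j|)$ and $(e^{-|t_i-t_j|})$.

We regard an eigenvector as a vibration of a plate with point masses at the $t_i$. Dilating the design moves all frequencies in the same direction, and this yields an estimate of the type introduced by Wegner (1981). We then use the multiscale method of Fröhlich and Spencer (1983) and von Dreifus and Klein (1989). Our version borrows a fixed ratio of scales from Germinet and Klein (2001) and a descent through concentric cubes from Chulaevsky (2012). Section 2 proves i), and Section 3 proves ii).

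## 2. Resonances, localization in $d$ dimensions

The letters $C,c$ denote positive constants that depend only on $m$ and $d$, and on $\Omega$ where it appears. Let $X$ be a Poisson process of unit intensity on $R^d$. Write $Q_R(z)=z+(-R,R)^d$ and $Q_R=Q_R(0)$, and let $\|u\|_U$ be the $H^m(U)$ norm. For $0\le\alpha\le1$ put
$$a(u,v)=a_\alpha(u,v)=\sum_{j=0}^m\binom mj\alpha^{2(m-j)}\int D^ju\cdot D^jv,\qquad \mu(u)=\sum_{x\in X}u(x).$$
Thus $a$ is the form of $(\alpha^2-\Delta)^m$. Only the Matérn matrix requires $\alpha>0$.

For $\rho>0$, a function $u\in H^m(Q)$ is a **$\rho$-solution** in the cube $Q$ if
$$a(u,\varphi)=\rho\,\mu(u\varphi)\quad\text{for all }\varphi\in H_0^m(Q).\tag{2.1}$$
On $H_0^m(Q)$, with inner product $a$, the form $\mu(u\varphi)$ defines a nonnegative operator $S$ of rank $\#(X\cap Q)$. Denote its nonzero eigenvalues by $1/\rho_j(Q)$.

For $0<\epsilon\le1$, call $Q_R(z)$ **$(\rho,\epsilon)$-resonant** if for *every* $r\in[R,R+1]$ there is a $j$ with $|\log(\rho_j(Q_r(z))/\rho)|<\epsilon$. The events used below are analytic or coanalytic sets, and so are measurable in the completed probability space.

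**Lemma 1.** *Let $R\ge2$, and suppose that $Q_R$ is not $(\rho,\epsilon)$-resonant. There is $r\in[R,R+1]$ such that, for every bounded linear functional $\ell$ on $H_0^m(Q_r)$, the equation*
$$a(v,\varphi)-\rho\mu(v\varphi)=\ell(\varphi),\qquad\varphi\in H_0^m(Q_r),\tag{2.2}$$
*has a unique solution in $H_0^m(Q_r)$, and $\|v\|_{Q_r}\le CR^{2m}\epsilon^{-1}\|\ell\|$. Every $\rho$-solution in $Q_R$ satisfies*
$$\|u\|_{Q_{R-1}}\le CR^{2m}\epsilon^{-1}\|u\|_{Q_R\setminus Q_{R-1}}.\tag{2.3}$$

**Proof.** Take an $r$ at which the resonance condition fails. The spectrum of $I-\rho S$ is then at distance at least $\epsilon/2$ from zero. The Poincaré inequality $\|v\|_{Q_r}\le CR^ma(v,v)^{1/2}$, used for both $v$ and $\varphi$, gives the first assertion.

Choose $\chi\in C_c^\infty(Q_R)$ equal to one on $Q_{R-1}$, with derivatives up to order $m$ bounded by $C$. Then $v=\chi u$ solves (2.2) with $\ell(\varphi)=a(\chi u,\varphi)-a(u,\chi\varphi)$. The integrand of $\ell$ vanishes outside $Q_R\setminus Q_{R-1}$, and (2.3) follows. ∎

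**Lemma 2.** *There is $c_0>0$ such that the following hold when $2\le R'\le R$ and $\alpha(R+1)\le c_0$.*

*(a) For each $\rho>0$, the probability that $Q_R$ is $(\rho,\epsilon)$-resonant is at most $CR^{2d+1}\epsilon$.*

*(b) If $Q_{R+1}(z)$ and $Q_{R'+1}(z')$ are disjoint, the probability that $Q_R(z)$ and $Q_{R'}(z')$ are both $(\rho,\epsilon)$-resonant for some common $\rho$ is at most $CR^{3d+1}\epsilon$.*

**Proof.** Let $N_r=\#(X\cap Q_r)$. Given $N_r=N$, the points in $Q_r$ have the law of $r\xi_1,\dots,r\xi_N$, with the $\xi_i$ independent and uniform in $Q_1$. By scaling, the numbers $\rho_j$ for this configuration are
$$r^{d-2m}\tilde\rho_j(\alpha r),\tag{2.4}$$
where $\tilde\rho_j(\beta)$ belongs to the form $a_\beta$ and the points $\xi_i$ in $Q_1$.

For $0<\beta\le1$, the Poincaré inequality gives
$$0\le\frac{\partial a_\beta(v,v)}{\partial\log\beta}\le C\beta^2a_\beta(v,v),\qquad v\in H_0^m(Q_1).$$
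By the minimax principle, $\log\tilde\rho_j$ is therefore $\frac12$-Lipschitz in $\log\beta$ for $\beta\le c_0$. Since $2m-d\ge1$, the logarithm of (2.4) decreases in $\log r$ at rate at least $\frac12$. This is immediate if $\alpha=0$. For fixed $\xi$ and $j$, it is thus within $\epsilon$ of $\log\rho$ on a set of $r\in[R,R+1]$ of length at most $4(R+1)\epsilon$.

Resonance requires such a coincidence at every $r$. Integrate over $r$, and use $\Pr(N_r=N)\le\Pr(N_{R+1}\ge N)$. The probability in (a) is at most
$$4(R+1)\epsilon\sum_NN\Pr(N_{R+1}\ge N)\le4(R+1)\epsilon\,\mathbb EN_{R+1}^2\le CR^{2d+1}\epsilon.$$

In (b) we may take $\epsilon\le\frac12$. The second cube must then be $(\rho_j(Q_R(z)),2\epsilon)$-resonant for some $j$. Condition on $X\cap Q_R(z)$, apply (a), and sum over $j$. ∎

For an integer $L$ and $z\in Z^d$, call $Q_L(z)$ **$(\rho,\delta)$-good** if every $\rho$-solution in $Q_{3L}(z)$ satisfies
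$$\|u\|_{Q_L(z)}\le\delta\|u\|_{Q_{3L}(z)}.\tag{2.5}$$
Otherwise call it bad. This property depends only on $X\cap Q_{3L}(z)$.

Put $N_0=261^d$ and $p_*=(4eN_0^4)^{-1}$, and let $L_*(m,d)$ be a large constant, fixed in the next proof. An interval $I\subset(0,\infty)$ and an integer $L_0\ge L_*$ form a **starting pair** if
$$\Pr\{Q_{L_0}\text{ is }(\rho,L_0^{-30m})\text{-bad for some }\rho\in I\}\le p_*.$$

**Lemma 3.** *Let $(I,L_0)$ be a starting pair. Put $L_j=50^jL_0$ and $\delta_j=(L_0^{-30m})^{2^j}$. If $3\alpha L_j\le c_0$ and $|z-z'|_\infty\ge6L_j$, then*
$$\Pr\{Q_{L_j}(z)\text{ and }Q_{L_j}(z')\text{ are both }(\rho,\delta_j)\text{-bad for some }\rho\in I\}\le e^{-2^j}.$$

**Proof.** Let $p_j$ be the supremum of the left side over $z,z'$. Write $L=L_j$ and $\delta=\delta_j$. If $L_*\ge50$, then $\delta\le L^{-30m}$.

Fix $z$ and $\rho$, and put $R_i=(50+10i)L$. For $1\le i\le8$, the $i$th *layer* consists of the cubes $Q_L(y)$ with $y\in z+LZ^d$ and $|y-z|_\infty=R_i$. It covers $Q_{R_i}(z)\setminus Q_{R_i-1}(z)$. The eight layers contain at most $N_0$ cubes in all.

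Let $u$ be a $\rho$-solution in $Q_{150L}(z)$. Suppose that every cube in the $i$th layer is $(\rho,\delta)$-good, and that $Q_{R_i}(z)$ is not $(\rho,\delta^{1/2})$-resonant. By (2.3) and (2.5), if $L_*$ is large,
$$\|u\|_{Q_{R_i-1}(z)}\le CL^{2m}\delta^{1/2}\|u\|_{Q_{R_i+3L}(z)}\le\delta^{2/5}\|u\|_{Q_{R_{i+1}-1}(z)}.$$
Five such layers make $Q_{50L}(z)$ a $(\rho,\delta^2)$-good cube. If it is bad, therefore, either some $Q_{R_i}(z)$ is resonant or four different layers contain a bad cube.

Centers in different layers are at least $10L$ apart. Splitting the four cubes into two pairs gives two independent events. Hence the second alternative occurs for some $\rho\in I$ with probability at most $N_0^4p_j^2$. If it occurs at neither $z$ nor $z'$, and both large cubes are bad at the same $\rho$, then Lemma 2(b) applies to one of 64 pairs of cubes. Thus
$$p_{j+1}\le2N_0^4p_j^2+CL_j^{3d+1}\delta_j^{1/2}.$$
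Put $q_j=4N_0^4p_j$. Since $3d+1<6m$, a large $L_*$ gives
$$q_{j+1}\le\tfrac12q_j^2+\tfrac12\delta_j^{1/4}\le\tfrac12q_j^2+\tfrac12e^{-2^{j+1}}.$$
As $q_0\le e^{-1}$, induction yields $q_j\le e^{-2^j}$. ∎

For large $\rho$ a solution nearly vanishes on $X$. We can then adapt the argument of Matveev (1992) for the decay of cardinal splines.

**Lemma 4.** *There are $\rho_*$, $L_0$ and $\alpha_0>0$, depending only on $m$ and $d$, such that $([\rho_*,\infty),L_0)$ is a starting pair for all $\alpha\le\alpha_0$.*

**Proof.** We use the following standard sampling inequality (compare Duchon (1978)). There is an integer $l$ such that, if each of the $l^d$ congruent subcubes of a cube $Q$ of side $h\ge1$ meets $X$, then
$$\sum_{j=0}^mh^{2(j-m)}\int_Q|D^ju|^2\le C\int_Q|D^mu|^2+C\sum_{x\in X\cap Q}u(x)^2.\tag{2.6}$$
To obtain it, subtract the polynomial given by the Bramble–Hilbert lemma, and use Markov's inequality to bound that polynomial by its values at one point of each subcube.

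Take $L=h^2$ with $h$ a large integer, and tile $Q_{3L}$ by cubes of side $h$. Then (2.6) holds on all tiles with probability at least $1-p_*/2$.

For each $x\in X\cap Q_{3L}$, choose a bump $\varphi_x\in C_c^\infty(Q_{3L})$ that equals one at $x$ and vanishes at the other points of $X$. If $u$ is a $\rho$-solution with $\|u\|_{Q_{3L}}=1$, then (2.1) gives $\rho|u(x)|\le C\|\varphi_x\|_{Q_{3L}}$. So $\rho\sum u(x)^2\le Z/\rho$, where $Z$ is a finite random variable that does not depend on $u$, $\rho$ or $\alpha$. Choose $\rho_*\ge1$ with $\Pr(Z>\rho_*e^{-h})\le p_*/2$, and put $\alpha_0=e^{-h}$. Outside an event of probability $p_*$, we have (2.6) on all tiles and
$$\sum u(x)^2\le\rho\sum u(x)^2\le e^{-h}\qquad(\rho\ge\rho_*).$$

Put $J_i=\int_{Q_{L+ih}}|D^mu|^2$. For $0\le i<h$, test (2.1) with $\chi u$, where $0\le\chi\le1$, $\chi=1$ on $Q_{L+ih}$, $\chi$ is supported in $Q_{L+(i+1)h}$, and $|D^j\chi|\le Ch^{-j}$. Applying (2.6) between these two cubes gives
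$$J_i\le C(J_{i+1}-J_i+e^{-h}),\qquad\text{that is,}\qquad J_i\le\frac C{C+1}(J_{i+1}+e^{-h}).$$
Hence $J_0\le Ce^{-ch}$. By (2.6) again, $\|u\|_{Q_L}^2\le Ch^{2m}e^{-ch}\le L^{-60m}$ for large $h$. ∎

We now return to the design. Let $B$ be one of $PKP$, $K$, $G$, with eigenvalues $b_1\ge\dots\ge b_n$. If $Py=y$, then
$$y'By=\sup_u\frac{\big(\sum y_iu(t_i)\big)^2}{a(u,u)}.\tag{2.7}$$
For $PKP$ and $K$, this holds with $a=a_0$ on the Beppo Levi space (Duchon (1977)). For $G$ it is the reproducing property, with $a=a_1$ on $H^m(R^d)$. Put
$$\tau=(n/|\Omega|)^{1/d},\qquad\rho^{(\nu)}=\tau^{d-2m}/b_\nu.$$
In the variable $x=\tau t$ we take $\alpha=1/\tau$ for $G$, and $\alpha=0$ otherwise.

**Lemma 5.** *Let $\mathcal F_n$ be a nonrandom family of at most $n^C$ starting pairs, with $L_0\le C$ if $B=G$. With probability tending to one, $b_{n-M}>0$ and the following holds. If $\nu\le n-M$, $(I,L_0)\in\mathcal F_n$ and $\rho^{(\nu)}\in I$, then every unit eigenvector for $b_\nu$ is localized at scale $CL_0n^{-1/d}(\log n)^{5.93}$.*

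**Proof.** With probability tending to one, the $t_i$ are at least $n^{-3}$ apart. In (2.7), take $u$ to interpolate $y$ by disjoint bumps. This gives $y'By\ge n^{-C}|y|^2$ on the range of $P$, so $b_{n-M}\ge n^{-C}$.

Let $Bf=b_\nu f$ with $|f|=1$. Define
$$u(t)=b_\nu^{-1}\Big(\sum_jf(j)E_m(t-t_j)-p(t)\Big),$$
with the Matérn kernel in place of $E_m$ if $B=G$. Here $p$ is the least squares polynomial fit to $Kf$, of degree less than $m$, if $B=PKP$. Otherwise $p=0$. In each case $u(t_i)=f(i)$.

The kernels are locally in $H^m$, and the empirical Gram matrix of the polynomials has a positive definite limit. So $\|u\|_\Omega\le n^C$ for all such $f$, with probability tending to one. In the variable $x=\tau t$, the function $u$ is a $\rho^{(\nu)}$-solution for the points $\tau t_i$ in every cube inside $\tau\Omega$, and $\|u\|_{\tau\Omega}\le n^C$.

Let $j$ be the least integer with $2^j\ge(\log n)^{1.05}$. For each starting pair put $L=L_j$ and $\delta=\delta_j$. Then $L\le50L_0(\log n)^{5.93}$ and $\delta\le\exp\{-(\log n)^{1.05}\}$. Apply Lemma 3 to all members of $\mathcal F_n$ and all pairs of lattice points of $\tau\Omega$ at least $6L$ apart. Outside an event of probability $n^C\exp\{-(\log n)^{1.05}\}$, every $\rho\in I$ has a point $z_\rho\in\tau\Omega$ such that
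$$Q_L(z)\text{ is }(\rho,\delta)\text{-good for all }z\in Z^d\cap\tau\Omega\text{ with }|z-z_\rho|_\infty\ge6L.$$
The set $\{\tau t_i\}$ has the law of $X\cap\tau\Omega$ conditioned to have $n$ points. The condition has probability at least $cn^{-1/2}$, so the exceptional event remains negligible.

Let $x=\tau t_i$ have distance $D\ge14L$, in the maximum norm, from $\{z_\rho\}\cup\partial(\tau\Omega)$, where $\rho=\rho^{(\nu)}$. For every lattice point $z$ within $D-6L$ of $x$, (2.5) gives
$$\|u\|_{Q_L(z)}\le3^{d/2}\delta\max_{e\in\{-1,0,1\}^d}\|u\|_{Q_L(z+2Le)}.$$
Starting at the lattice point nearest $x$, we can iterate this at least $(D-7L)/(2L)\ge D/(4L)$ times. By the Sobolev inequality, for large $n$,
$$|f(i)|\le n^C(3^{d/2}\delta)^{D/(4L)}\le n^{-D/L}.$$
This implies (1.2) with $r=14\sqrt d\,L/\tau$. ∎

**Theorem 1.** *Let $m>d/2$ be an integer, and let the $t_i$ be independent and uniform on a bounded open set $\Omega\subset R^d$. Let $B$ be $PKP$, $K$ or $G$. There is $c_*=c_*(m,d)>0$ such that, with probability tending to one, every unit eigenvector of $B$ belonging to an eigenvalue $b_\nu$ with*
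$$(1-c_*)n\le\nu\le n-M$$
*is localized at scale $r=n^{-1/d}(\log n)^6$.*

*Moreover, in any orthonormal system of these eigenvectors, all but $o(n)$ have $1-o(1)$ of their squared norm in a single ball of radius $r$. The ball contains $O((\log n)^{6d})$ design points.*

**Proof.** For the first assertion, by Lemmas 4 and 5, it suffices to show that $\rho^{(\nu)}\ge\rho_*$ in this range.

Take a grid of cubes of side $s/\tau$, with $s>0$ fixed. About $n/s^d$ of them lie in $\Omega$. By the law of large numbers there is $c_*>0$, depending on $s,m,d$, such that with probability tending to one at least $2c_*n$ of them contain $M+1$ or more design points.

In each such cube $Q$, choose a unit vector $y_Q$ supported on $M+1$ of its points, with $Py_Q=y_Q$. The Bramble–Hilbert lemma gives
$$\Big(\sum_iy_Q(i)u(t_i)\Big)^2\le C(s/\tau)^{2m-d}\int_Q|D^mu|^2.$$
The $y_Q$ are orthonormal. By (2.7) and the Cauchy–Schwarz inequality, $y'By\le C(s/\tau)^{2m-d}|y|^2$ on their span. Hence $b_\nu\le C(s/\tau)^{2m-d}$ for $\nu\ge(1-c_*)n$. A small $s=s(m,d)$ gives $\rho^{(\nu)}\ge\rho_*$.

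Let $n'$ be the number of design points within $r$ of $\partial\Omega$. Since $\Omega$ is open, $n'/n\to0$ in probability. The total squared mass of an orthonormal system on these points is at most $n'$. So at most $\sqrt{nn'}$ of its members have mass above $\sqrt{n'/n}$ there. The second assertion now follows from (1.2). The bound on the number of points in a ball follows from Chernoff's inequality on a grid of side $r$. ∎

## 3. Transfer matrices, the threshold in one dimension

Let $d=1$ and $\alpha=0$, and write $\rho=k^{2m}$. A $\rho$-solution is a spline of degree $2m-1$ whose derivative of order $2m-1$ jumps by $(-1)^m\rho u(x)$ at each $x\in X$. Put
$$Y=(k^{-j}u^{(j)})_{j=0}^{2m-1},\qquad s=kx.$$
Between points of $X$ we have $dY/ds=NY$, where $NY=(Y_1,\dots,Y_{2m-1},0)'$. At a point of $X$, the vector $Y$ is multiplied by $I+kF$, where $FY=(-1)^mY_0\mathbf e$ and $\mathbf e=(0,\dots,0,1)'$. Both operations preserve the symplectic form
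$$\beta(Y,Z)=\sum_j(-1)^jY_jZ_{2m-1-j}.$$
Let $\Phi_k(L)$ be the matrix carrying $Y$ from $x=0$ to $x=L$. The matrix of $\beta$ is orthogonal, so the singular values $\sigma_1\ge\dots\ge\sigma_{2m}$ of $\Phi_k(L)$ occur in reciprocal pairs.

**Lemma 6.** *(a) For fixed $k>0$, $L^{-1}\log\sigma_m(\Phi_k(L))$ converges almost surely to a positive constant.*

*(b) If $k\to0$, $k^2L\to\infty$ and $L\le k^{-3}$, then*
$$\frac{\log\sigma_m(\Phi_k(L))}{k^2L}\to\frac1{8m^2}\quad\text{in probability.}$$

**Proof.** (a) We use the theorem of Gol'dsheid and Margulis (1989); see also Benoist and Quint (2016, Chapter 10). If independent, identically distributed symplectic matrices have integrable logarithmic norm, and their support generates a Zariski dense subgroup of the symplectic group, then their Lyapunov exponents are distinct. In particular, the $m$th exponent is positive.

Here the matrices are $(I+kF)e^{kxN}$, with $x$ exponentially distributed. The Zariski closure of the group they generate contains every $e^{tN}$. As $F^2=0$, it also contains every $I+tF$. Its Lie algebra therefore contains the maps
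$$(-1)^me^{tN}Fe^{-tN}=\beta(\cdot,v_t)v_t,\qquad v_t=e^{tN}\mathbf e.$$
Any $2m$ distinct values of $t$ give a basis $\{v_t\}$, and $\beta(v_t,v_{t'})=(t-t')^{2m-1}/(2m-1)!\ne0$. The commutator of two of these maps is a nonzero multiple of $\beta(\cdot,v_t)v_{t'}+\beta(\cdot,v_{t'})v_t$. We obtain $m(2m+1)$ independent elements, and so the whole symplectic algebra.

The number of factors in $\Phi_k(L)$ is asymptotic to $L$. The last, incomplete factor and its inverse are polynomially bounded in $L$. This proves (a).

(b) We use the phase averaging method of Pastur and Figotin (1992); compare Schulz-Baldes (2004) for systems with hyperbolic directions.

The matrix $H=N+F$ is orthogonal, and its eigenvalues are the roots of $\zeta^{2m}=(-1)^m$. Split $R^{2m}$ orthogonally as $U_+\oplus U_0\oplus U_-$ according to the sign of $\operatorname{Re}\zeta$. Then $\dim U_\pm=m-1$, and $U_0$ has the orthonormal basis
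$$\mathbf c=m^{-1/2}(1,0,-1,0,\dots)',\qquad\mathbf s=m^{-1/2}(0,1,0,-1,\dots)'.$$
On $U_0$, the flow $e^{sH}$ is a rotation of unit speed. The compression $F_0$ of $F$ to $U_0$ satisfies $F_0\mathbf c=-\mathbf s/m$ and $F_0\mathbf s=0$. Let $\gamma$ and $\vartheta$ be the traces of the compressions of $H$ and $F$ to $U_+$.

We have $\sigma_m=\|\wedge^m\Phi_k\|/\|\wedge^{m-1}\Phi_k\|$. Fix $l\in\{m-1,m\}$, and let $\hat H,\hat F$ be the derivations induced by $H,F$ on $\wedge^lR^{2m}$. Since $F$ has rank one, $\wedge^l(I+kF)=I+k\hat F$. A transported $l$-vector therefore satisfies
$$dW=\hat HW\,ds+\hat FW(s-)\,d\xi,\qquad0\le s\le T:=kL.$$
Here $\xi(s)=k\Pi(s)-s$, and $\Pi$ is a Poisson counting process of rate $1/k$.

The matrix $\hat H$ is normal. Its eigenvalues of largest real part, namely $\gamma$, belong to the space
$$V=\wedge^{m-1}U_+\quad(l=m-1),\qquad V=(\wedge^{m-1}U_+)\wedge U_0\quad(l=m).$$
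The compression $\bar F$ of $\hat F$ to $V$ is $\vartheta$ in the first case, and $\vartheta I+F_0$ in the second. Let $w$ be the projection of $W$ on $V$, and put $\kappa=|W-w|/|w|$. Let $W(0)$ run through a fixed basis of vectors with $\kappa(0)\le\frac12$.

By Bernstein's maximal inequality, outside an event of probability $Ck^{-2}\exp(-ck^{-1/3})$,
$$|\xi(j+t)-\xi(j)|\le k^{1/3}\qquad(0\le t\le1,\ j=0,1,\dots,\lfloor T\rfloor).$$
On $[j,j+1]$ the total variation of $W$ is then at most $C|W(j)|$. Variation of constants and integration by parts give
$$|W(j+t)-e^{t\hat H}W(j)|\le Ck^{1/3}|W(j)|.$$
So $\kappa(j+t)\le e^{-ct}\kappa(j)+Ck^{1/3}$ as long as $\kappa(j)\le1$. By induction,
$$\kappa(s)\le\tfrac12e^{-cs}+Ck^{1/3},\qquad s\le T.\tag{3.1}$$

The generator of $W$ is
$$\mathcal L\psi=\nabla\psi\cdot\hat HW+k^{-1}\big[\psi(W+k\hat FW)-\psi(W)-k\nabla\psi\cdot\hat FW\big].$$
For $\kappa\le1$, Taylor's formula gives $\mathcal L\log|w|=\gamma+kg(w)+O(k\kappa+k^2)$. Here $g$ is homogeneous of degree zero, and
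$$g(w)=\tfrac12|\bar Fw|^2-(w'\bar Fw)^2\qquad(|w|=1).$$
The mean of $g$ over the unit sphere of $V$ is
$$\bar g=-\frac{\vartheta^2}2\quad(l=m-1),\qquad\bar g=-\frac{\vartheta^2}2+\frac1{8m^2}\quad(l=m).$$

Choose a smooth function $\chi$ on $V\setminus\{0\}$, homogeneous of degree zero, whose derivative along $e^{s\hat H}$ is $g-\bar g$. For $l=m-1$ take $\chi=0$. Then $\psi=\log|w|-k\chi(w)$ satisfies
$$\mathcal L\psi=\gamma+k\bar g+O(k\kappa+k^2).$$
Stop the process when (3.1) first fails. Up to that time $\psi$ has jumps of size $O(k)$ at rate $1/k$, so its martingale part has variance $O(kT)$. As $kT\to\infty$,
$$\log|W(T)|=\gamma T+kT\bar g+o_p(kT).$$
The norm $\|\wedge^l\Phi_k(L)\|$ is comparable to the largest $|W(T)|$ over the basis. Subtracting the results for the two values of $l$ proves (b). ∎

**Lemma 7.** *There is $C_1=C_1(m)$ with the following property. Let $L$ be a large integer, let $L^{-1}\le k\le L$, and put $I=\{\rho'>0:|\rho'-k^{2m}|<L^{-C_1}\}$. Then*
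$$\Pr\{Q_L\text{ is }(\rho',L^{-30m})\text{-bad for some }\rho'\in I\}\le2\Pr\{\sigma_m(\Phi_k(L))<L^{C_1}\}+C/L.$$

**Proof.** Put $\rho=k^{2m}$ and $D=L^{C_1}$. The exponents $C$ below do not depend on $C_1$. Outside an event of the stated probability, all of the following hold.

- $Q_{3L}$ is not $(\rho,L^{-4})$-resonant (Lemma 2(a)), and it contains at most $L^2$ points of $X$.
- No point of $X$ is within $1/L$ of $\pm L$ or $\pm2L$.
- The transfer matrices from $L$ to $2L$ and from $-L$ to $-2L$ have $\sigma_m\ge D$.

Let $u_1$ be a $\rho'$-solution with $\|u_1\|_{Q_{3L}}=1$. Solve (2.2), for $R=3L$, with
$$\ell(\varphi)=(\rho'-\rho)\sum_{x\in X\cap Q_{3L}}u_1(x)\varphi(x).$$
The solution $u_2$ has norm at most $L^C/D$. So $u=u_1-u_2$ is a $\rho$-solution in $Q_{3L}$, of norm at most 2 if $C_1$ is large. It is a polynomial within $1/L$ of each of $\pm L,\pm2L$. Hence $|Y|\le L^C$ at these four points.

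Let $\Phi$ be the transfer matrix from $L$ to $2L$. Write $Y(L)=Y^++Y^-$, where $Y^+$ is the projection on the first $m$ right singular vectors of $\Phi$. Since $\sigma_{m+1}=1/\sigma_m$,
$$|Y^+|\le|Y(2L)|/D,\qquad|\Phi Y^-|\le|Y(L)|/D.$$
Define $v=u$ on $(-L,L)$. On $(L,2L)$, let $v$ be the solution with initial vector $Y^-$. Do the same on the left, and put $v=0$ outside $Q_{2L}$.

At each of the four points, the jumps of $v,\dots,v^{(2m-1)}$ are at most $L^C/D$. Cancel them by adding, on the outer side of the point, a polynomial times a cutoff supported within $1/L$ of it. These corrections vanish on $X$. The corrected function equals $u$ on $Q_L$ and solves (2.2) with $\|\ell\|\le L^C/D$. By Lemma 1, $\|u\|_{Q_L}\le L^C/D$. Thus $\|u_1\|_{Q_L}\le L^{-30m}$ when $C_1$ is large. ∎

From now on $\Omega=(0,1)$ and $B=PKP$. Consider the continuous problem
$$(-1)^m\phi^{(2m)}=\omega^{2m}\phi,\qquad\phi^{(j)}(0)=\phi^{(j)}(1)=0\quad(m\le j<2m).$$
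Let $\phi_j$, $j\ge1-m$, be its orthonormal eigenfunctions. Those with $j\le0$ are polynomials and have $\omega_j=0$. The positive eigenvalues are simple (see Pinkus (1985, Chapter IV)). Together with Birkhoff's asymptotic formulas for separated boundary conditions (Naimark (1967, §4)), this gives
$$c\le\omega_{j+1}-\omega_j\le C\quad(j\ge0),\qquad\sup_j\|\phi_j\|_\infty\le C.\tag{3.2}$$
Put $\hat\omega_\nu=(n/b_\nu)^{1/(2m)}$, so that $\rho^{(\nu)}=(\hat\omega_\nu/n)^{2m}$.

By Chernoff's inequality, with probability tending to one,
$$\text{every subinterval of }[0,1]\text{ of length }\ell\ge(\log n)^2/n\text{ holds between }n\ell/2\text{ and }2n\ell\text{ design points.}\tag{3.3}$$
The next lemma is a relative perturbation argument in the spirit of Jirak and Wahl (2023).

**Lemma 8.** *With probability tending to one, the following hold for all $1\le\nu\le n-m$.*

*(a) $\hat\omega_\nu\ge c\nu$.*

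*(b) $\max_if_\nu(i)^2\le(\log n)^8\max(1/n,\nu^2/n^2)$.*

*(c) If $\nu\le\sqrt n(\log n)^{-5}$, then, for a suitable sign of $f_\nu$,*
$$\max_i|\sqrt nf_\nu(i)-\phi_\nu(t_i)|\le C(\log n)^{-1/2}.$$

**Proof.** Let $\mu_n$ be the empirical measure of the design, and put $J(u)=\int_0^1(u^{(m)})^2$. The natural spline $u$ with $u(t_i)=\sqrt nf_\nu(i)$ satisfies $\mu_n(u^2)=1$ and
$$\int_0^1u^{(m)}\varphi^{(m)}=\hat\omega_\nu^{2m}\mu_n(u\varphi),\qquad\varphi\in H^m(0,1).\tag{3.4}$$
By the minimax principle, the form $J(u)-\omega^{2m}\mu_n(u^2)$ has negative index $m+\#\{\nu:\hat\omega_\nu<\omega\}$.

Cut $[0,1]$ into at most $2l-1$ intervals, each of length at most $1/l$ and $\mu_n$-mass at most $2/l$. If $u$ is orthogonal on each interval to the polynomials of degree less than $m$, then $\mu_n(u^2)\le Cl^{-2m}J(u)$. These are at most $(2l-1)m$ conditions. Taking $l=\lceil\nu/(2m)\rceil$ proves (a).

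Part (b) is trivial for $\nu>n(\log n)^{-4}$. For smaller $\nu$, (3.3) and a trial space of $\nu+m$ disjoint bumps give $\hat\omega_\nu\le C\nu$.

For an integer $1\le q\le n(\log n)^{-3}$, put
$$\eta=(\log n)^3\max\Big(\frac1{\sqrt n},\frac qn\Big),\qquad g_j=\eta+\frac{|j_+^2-q^2|}{q^2},\qquad|y|_g^2=\sum_jg_jy_j^2,$$
where $j_+=\max(j,0)$. Then $\eta\le1$ for large $n$, and
$$\sum_{j\ne q}g_j^{-1}\le Cq\log n,\qquad\Gamma:=\sum_jg_j^{-1}\le\eta^{-1}+Cq\log n.\tag{3.5}$$
Let $\Xi_{jl}=\mu_n(\phi_j\phi_l)-\delta_{jl}$. We claim that, for any fixed $\epsilon>0$, with probability tending to one,
$$|y'\Xi\tilde y|\le\epsilon|y|_g|\tilde y|_g\quad\text{for all }q,y,\tilde y.\tag{3.6}$$

We use the matrix Bernstein inequality (Tropp (2015, Theorem 7.3.1)). Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le U$ and $\sum\mathbb EZ_i^2\preceq\Sigma$, and put $v=\|\Sigma\|$. For $\epsilon\ge\sqrt v+U/3$,
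$$\Pr\Big\{\Big\|\sum Z_i\Big\|\ge\epsilon\Big\}\le\frac{8\operatorname{tr}\Sigma}v\exp\Big(-\frac{\epsilon^2/2}{v+U\epsilon/3}\Big).$$
Apply this to $n^{-1}$ times the centered outer products of the vectors $(g_j^{-1/2}\phi_j(t_i))_j$, first for finitely many $j$ and then in the limit. By (3.2), we may take $U=C\Gamma/n$ and $\Sigma=(C\Gamma/n)\operatorname{diag}(g_j^{-1})$. Both $U$ and $v$ are at most $C\Gamma/(n\eta)\le C(\log n)^{-2}$. The failure probability for one $q$ is at most $n^2\exp\{-c\epsilon^2(\log n)^2\}$, for $\epsilon\le1$ and large $n$. This proves (3.6).

Write the spline in (3.4) as $u=\sum y_j\phi_j$. Choose $q\ge1$ with $\omega_q$ nearest to $\hat\omega_\nu$. Then $q\le C\nu$, $\hat\omega_\nu\le Cq$, and $|\omega_j-\hat\omega_\nu|\ge c|j-q|$ for $j\ge1$. Hence, for all $j$,
$$|(\omega_j/\hat\omega_\nu)^{2m}-1|\ge|(\omega_j/\hat\omega_\nu)^2-1|\ge c(g_j-\eta).\tag{3.7}$$
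Test (3.4) with $\varphi=\sum\operatorname{sign}(\omega_j-\hat\omega_\nu)y_j\phi_j$. By (3.6) and (3.7),
$$c(|y|_g^2-\eta|y|^2)\le\epsilon|y|_g^2.$$
For small $\epsilon$ this gives $|y|_g^2\le2\eta|y|^2$. Since $1=|y|^2+y'\Xi y$, we obtain $|y|^2=1+O(\eta)$ and $|y|_g^2\le C\eta$. By (3.2), (3.5) and the Cauchy–Schwarz inequality,
$$\|u-y_q\phi_q\|_\infty^2\le Cq\eta\log n\le C(\log n)^4\max(\nu/\sqrt n,\nu^2/n).\tag{3.8}$$
This proves (b).

In the range of (c), the right side of (3.8) is $O(1/\log n)$, so $y_q^2=1+O(1/\log n)$. It remains to show that $q=\nu$. For $1\le l\le\nu$, put $\bar\omega_l=(\omega_l+\omega_{l+1})/2$, and use the weights with $q=l$. As in (3.7), and since now $\eta\le1/l$, we have $|(\omega_j/\bar\omega_l)^{2m}-1|\ge cg_j$ for every $j$.

By (3.6), the form $J(u)-\bar\omega_l^{2m}\mu_n(u^2)$ is therefore negative definite on the span of $\{\phi_j:j\le l\}$ and positive definite on its complement. So $\hat\omega_l<\bar\omega_l<\hat\omega_{l+1}$ for each such $l$. It follows that $\omega_\nu$ is the positive frequency nearest to $\hat\omega_\nu$. ∎

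**Theorem 2.** *Let $m\ge1$, let the $t_i$ be independent and uniform on $(0,1)$, and let $f_\nu$ be the eigenvectors of $PKP$. With probability tending to one, the following hold simultaneously for $1\le\nu\le n-m$.*

*(a) If $\nu\le\sqrt n(\log n)^{-5}$, then, for a suitable sign of $f_\nu$,*
$$\max_i|\sqrt nf_\nu(i)-\phi_\nu(t_i)|\le C(\log n)^{-1/2}.$$

*(b) The vector $f_\nu$ is localized at scale $r_\nu=(\log n)^8n/\nu^2$.*

*(c) Its largest entry satisfies*
$$(\log n)^{-9}\le\min(n,n^2/\nu^2)\max_if_\nu(i)^2\le(\log n)^8.$$

*(d) If $\nu\ge\sqrt n(\log n)^5$, then*
$$\sup_j\Big|n^{-1/2}\sum_if_\nu(i)\phi_j(t_i)\Big|\le C/\log n.$$

**Proof.** Part (a) and the upper bound in (c) are contained in Lemma 8.

For (b), Lemma 8(a) shows that $\rho^{(\nu)}=k_\nu^{2m}$ with $k_\nu\ge c\nu/n$. We cover these values by starting pairs.

By Lemmas 6(b) and 7, there is $k_0>0$ such that every $k\le k_0$ has a starting pair with
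$$L_0=\lceil k^{-2}\log^2(1/k)\rceil,\qquad I=\{\rho'>0:|\rho'-k^{2m}|<L_0^{-C_1}\}.$$
Take a grid of centers $k^{2m}$ in $[(c/n)^{2m},k_0^{2m}]$, with spacing $n^{-3C_1}$ and including the right endpoint. Assign each $\rho^{(\nu)}$ in this range to the nearest center on its right. This uses at most $n^C$ pairs, and the pair assigned to $\rho^{(\nu)}$ has
$$L_0\le C(n/\nu)^2(\log n)^2.\tag{3.9}$$

By Lemmas 6(a) and 7, each point of $[k_0^{2m},\rho_*]$ lies in the open interval of a starting pair. Finitely many of these intervals cover it. Lemma 4 covers $[\rho_*,\infty)$. For these pairs $L_0\le C$, so (3.9) holds again. Lemma 5 now gives (b).

By (3.3), at most $Cnr_\nu$ design points lie within $r_\nu$ of $0$, $1$ or the center of $f_\nu$. By (b), they carry at least $1-1/n$ of its squared norm. Together with $\max_if_\nu(i)^2\ge1/n$, this gives the lower bound in (c). It also gives
$$\sum_i|f_\nu(i)|\le C(nr_\nu)^{1/2}+1.$$
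In the range of (d) we have $r_\nu\le(\log n)^{-2}$, so (d) follows from (3.2). ∎

**Remark.** These results leave the known rates for the mean square error unchanged. They show that an argument for those rates cannot rest on (1.1) across the whole spectrum. For $d\ge2$ we have proved nothing about the indices below $(1-c_*)n$, or about the shape of an eigenvector inside the boundary layer. The powers of $\log n$ have not been optimized.
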